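# The Price of Advertising: Tight Bounds for Cut and Party Affiliation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the advertising model of Balcan, Blum, and Mansour, a random fraction $\alpha$ of the players temporarily follow a recommended solution, after which play returns to best-response dynamics. For party affiliation games with all degrees $\omega(\log n)$, they showed that any constant $\alpha>1/2$ leads to cost $O(\mathbf{OPT})$. The price of stability of these games is 1, and we determine how close advertising can come to it.

For every constant $\alpha\in(1/2,1)$ and all large $d$, we construct cut games of minimum degree at least $d$ in which *every* advertisement leaves the worst-case dynamics at expected cost $(1+\Omega(1/\sqrt d))\mathbf{OPT}$. We match this by showing that advertising the optimum achieves $(1+O(1/\sqrt d))\mathbf{OPT}$ in every party affiliation game whose minimum degree $d$ is at least a sufficiently large multiple of $\log n$. We also show that the worst-case dynamics multiplies the error of a suboptimal recommendation by at most $\alpha^2/(2\alpha-1)$, up to lower-order terms, and that this constant is exact.

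**Key words.** best-response dynamics, cut games, price of stability, public service advertising, lower bounds

**AMS subject classifications.** 68Q25, 91A26, 91A43

## 1. Introduction.

A low price of stability says that a game has a good equilibrium, but not how selfish players might get there. In party affiliation games the difficulty is severe. The players are the $n$ vertices of a graph, each chooses one of two colors, and each wants to agree with some neighbors and disagree with the others. The social optimum is always a Nash equilibrium, yet other equilibria can cost $\Omega(n^2)$ times as much.

Balcan, Blum, and Mansour [3] proposed a weak form of intervention for such games. A planner announces a joint action, and each player adopts it with probability $\alpha$. The remaining players settle into an equilibrium among themselves. The campaign then ends, and everyone makes best-response moves until play stops. On graphs with degrees $\omega(\log n)$, they found a threshold at $\alpha=1/2$. Below it, the final cost can be $\Omega(n^2)\cdot\mathbf{OPT}$ whatever is advertised. Above it, the final cost is $O(\mathbf{OPT})$, and in the special case of consensus games it equals $\mathbf{OPT}$ with high probability.

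Their analysis separates the players who pay for few of their edges in the optimum from those who pay for many. The former are outvoted by their receptive neighbors and so play optimally. The latter are not controlled at all, and their whole degree is charged to the optimum. This leaves much room. In a dense random cut game, for instance, every state has cost $O(\mathbf{OPT})$.

In this work we ask what is really lost above the threshold. Is it a constant factor? Or can a planner who reaches 99% of the players, and who may advertise anything it likes, bring play to an optimum? We show that the truth lies strictly between these possibilities, and we find its order.

### 1.1. Our results.

Fix $\alpha\in(1/2,1)$. As in [3], we evaluate an advertisement by the expectation, over the receptive set, of the cost of the worst equilibrium that can result.

Our main result is a lower bound (Theorem 10). For every large $d$ there is a cut game with $n=O(d)$ players and minimum degree at least $d$ in which every advertisement has expected final cost
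$$\mathbf{OPT}+\Omega(n^{3/2})\;\ge\;\bigl(1+\Omega(1/\sqrt d)\bigr)\mathbf{OPT}.$$
The planner may have unlimited computational power and may deliberately advertise a suboptimal state. The bad equilibrium is reached by strict best-response moves, in a worst-case order, from an initial state that depends on the advertisement but not on the receptive set.

We also show that the order of this bound is optimal (Theorem 3). In every party affiliation game, with degrees $d_v$, an advertisement of cost $\mathbf{OPT}+\delta$ has expected final cost at most
$$\mathbf{OPT}+\frac{\alpha^2}{2\alpha-1}\,\delta+\frac{1-\alpha}{2\alpha-1}\sum_v\sqrt{d_v}.$$
If the minimum degree $d$ is at least $32\ln n/(2\alpha-1)^2$, the last term can be replaced by $O(1/\sqrt d)$ times the cost of the advertisement. So under the degree hypothesis of [3], advertising the optimum gives expected cost $(1+o(1))\mathbf{OPT}$. As $\alpha$ crosses $1/2$, the guarantee drops from the order of the price of anarchy to asymptotically the price of stability.

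Finally, the coefficient of $\delta$ is exact (Theorem 4). This matters because a planner will often know only an approximate optimum. At $\alpha=0.6$, for example, advice that is 10% above optimal can lead to an equilibrium that is 18% above optimal, and asymptotically no worse.

### 1.2. Related work.

*Advertising in games.* The closest results are Theorems 8, 11, and 12 of [3]. They give the threshold described above, and a final cost of $O(\mathtt{cost}(s^{ad}))$ for a general advertisement $s^{ad}$. The negative examples for party affiliation games in [3] have either $\alpha<1/2$ or constant degrees. We know of no earlier lower bound for $\alpha>1/2$ on graphs of large degree. Balcan, Krehbiel, Piliouras, and Shin [5] study the same model for covering and packing games.

*Perturbed dynamics.* Work on the price of uncertainty [2, 4] shows how perturbed costs or Byzantine players can drive play away from a good state. Those lower bounds give the adversary a way to raise the potential. In ours, every move made after the advertisement is adopted lowers it.

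*Random induced subproblems.* Our upper bound uses the fact that sampling vertices approximately preserves the optimum of a quadratic objective. This has a long history [1, 6, 13]. Square-root error rates for Max-Cut were recently obtained by Bender and Krauthgamer [8], He [11], and Bei and Wu [7], and we claim no novelty for that rate. Appendix A proves the form we need, which allows signs and linear terms. It uses the contraction argument of Ledoux and Talagrand [12], which Rudelson and Vershynin [13] applied to the cut norm.

*Ingredients of the construction.* We find a heavy submatrix of a random matrix by fixing some rows and choosing the best columns. This idea is familiar from the study of large-average submatrices [9, 10]. We also use the standard spectral bound for point–line incidences over a finite field. The gadgets we call traps are adapted from the bad equilibria in [3, section 3.2].

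### 1.3. Organization.

Section 2 fixes notation. Section 3 describes the model, proves the upper bound, and treats approximate advice. Section 4 proves the main lower bound and does not use the results of section 3. Section 5 lists open questions.

## 2. Preliminaries.

A *party affiliation game* is given by a simple graph on a set $N$ of $n$ players, with a sign $J_{uv}\in\{+1,-1\}$ on each edge. We set $J_{uv}=0$ for all other pairs and write $d_v$ for the degree of $v$. A *state* is a coloring $s\in\{+1,-1\}^N$. An edge $uv$ is *violated* if $s_us_v\ne J_{uv}$, and each player pays for its violated edges. In a *cut game* all signs are $-1$, so the violated edges are the monochromatic ones.

Let $\Phi(s)$ be the number of violated edges. Following [3], the social cost is $\mathtt{cost}(s)=1+2\Phi(s)$, and $\mathbf{OPT}$ is its minimum. A *best-response move* is a change of color that strictly lowers the mover's cost. It lowers $\Phi$ by the same amount, so every sequence of such moves is finite. Reversing all colors changes no player's cost.

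We often describe a state $s$ relative to a *reference state* $c$. A vertex is *flipped* if $s_v\neq c_v$. Define
$$K_{uv}=J_{uv}c_uc_v,\qquad L_v=\sum_u K_{uv},\qquad L(F)=\sum_{v\in F}L_v,\qquad Q(F)=\sum_{u,v\in F}K_{uv},$$
where the last sum is over ordered pairs. If $F$ is the flipped set of $s$, then exactly the edges leaving $F$ change status. Therefore
$$g(F):=\Phi(s)-\Phi(c)=L(F)-Q(F). \tag{2.1}$$

## 3. The advertisement model.

Play starts in a state $s^{ini}$ and proceeds in four steps [3].

1. The planner announces a state $s^{ad}$, chosen as a function of the game.
2. Each player independently joins the *receptive set* $R$ with probability $\alpha$. The receptive players adopt their colors in $s^{ad}$.
3. With $R$ held fixed, the other players reach a state $s^{med}$ in which none of them has a best-response move. This state may be selected adversarially.
4. All players make best-response moves, in an arbitrary order, until they reach an equilibrium $s^f$.

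We write $\mathrm{val}(s^{ad})=\mathbf E_R[\max \mathtt{cost}(s^f)]$, where the maximum is over all outcomes possible for the given $R$. Throughout, $1/2<\alpha<1$ and $\beta=1-\alpha$.

### 3.1. An upper bound.

In this subsection the reference state is $s^{ad}$. We need two lemmas. The first is the sampling inequality, which is proved in Appendix A.

**Lemma 1.** *For a fixed set $U\subseteq N$, let $\Gamma_U=\max_{F\subseteq U\setminus R}\,(Q(F)-\beta L(F))$. Then*
$$\mathbf E[\Gamma_U]\le\beta^2\max_{F\subseteq U}\bigl(Q(F)-L(F)\bigr)+\beta\sqrt{\alpha\beta}\sum_{v\in U}\sqrt{d_v}.$$

The second shows that the same expression controls every equilibrium of the nonreceptive players.

**Lemma 2.** *If $F$ is the flipped set of $s^{med}$, then $(2\alpha-1)\,g(F)\le Q(F)-\beta L(F)$.*

*Proof.* Each $v\in F$ is nonreceptive and does not gain by switching back, so $L_v\le 2\sum_{u\in F}K_{uv}$. Summing over $F$ gives $L(F)\le 2Q(F)$. Hence
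$$Q(F)-\beta L(F)-(2\alpha-1)g(F)=\alpha\bigl(2Q(F)-L(F)\bigr)\ge0.\qquad∎$$

**Theorem 3.** *Consider any party affiliation game, any $\alpha\in(1/2,1)$, and an advertisement of cost $\mathbf{OPT}+\delta$. Then*
$$\mathrm{val}(s^{ad})\le \mathbf{OPT}+\frac{\alpha^2}{2\alpha-1}\,\delta+\frac{1-\alpha}{2\alpha-1}\sum_{v\in N}\sqrt{d_v}. \tag{3.1}$$
*If all degrees are at least $d$, where $d\ge 32\ln n/(2\alpha-1)^2$ and $n\ge 2$, then also*
$$\mathrm{val}(s^{ad})\le \mathbf{OPT}+\frac{\alpha^2}{2\alpha-1}\,\delta+\frac{3\,\mathtt{cost}(s^{ad})}{(2\alpha-1)^2\sqrt d}. \tag{3.2}$$

*Proof.* Let $\epsilon=2\alpha-1$. The cost does not increase in step 4. So whenever the flipped set of $s^{med}$ lies in $U$, Lemma 2 gives
$$\mathtt{cost}(s^f)\le \mathbf{OPT}+\delta+2\Gamma_U/\epsilon. \tag{3.3}$$
By (2.1), $Q(F)-L(F)\le\delta/2$ for every $F$. We also have $\epsilon+\beta^2=\alpha^2$ and $2\sqrt{\alpha\beta}\le1$. By Lemma 1, the right-hand side of (3.3), which is nonnegative, therefore has expectation at most
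$$\mathbf{OPT}+\frac{\alpha^2}{\epsilon}\delta+\frac{\beta}{\epsilon}\sum_{v\in U}\sqrt{d_v}. \tag{3.4}$$
Taking $U=N$ proves (3.1).

For (3.2) we use the division into high-cost and low-cost vertices from [3]. Let $U$ consist of the vertices $v$ with more than $\epsilon d_v/4$ violated edges in $s^{ad}$. Then $\sum_{v\in U}d_v\le4\,\mathtt{cost}(s^{ad})/\epsilon$. Since $\beta<1/2$ and $\sqrt{d_v}\le d_v/\sqrt d$, the last term of (3.4) is at most $2\,\mathtt{cost}(s^{ad})/(\epsilon^2\sqrt d)$.

For $v\notin U$, count the receptive neighbors joined to $v$ by an edge that $s^{ad}$ satisfies. This count has mean at least $\alpha(1-\epsilon/4)d_v\ge(1/2+\epsilon/4)d_v$. By Hoeffding's inequality it exceeds $d_v/2$, except with probability $e^{-\epsilon^2d/8}\le n^{-4}$. When it exceeds $d_v/2$, the vertex $v$ is unflipped in every possible $s^{med}$.

Thus (3.3) holds for all outcomes, except with probability $n^{-3}$. No state costs more than $n^2$, so the exceptional event adds at most $1/n\le\mathtt{cost}(s^{ad})/(\epsilon^2\sqrt d)$ to the expectation. ∎

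### 3.2. Approximate advice.

The coefficient $\alpha^2/(2\alpha-1)$ exceeds 1, so Theorem 3 allows the outcome to be worse than the advice. We now show that the full loss can occur. The example uses the adversarial selection permitted in step 3.

**Theorem 4.** *Fix $\alpha\in(1/2,1)$ and $\rho>1$. There are cut games with $n\to\infty$ and minimum degree $\Omega(n)$, and advertisements of cost $(\rho+o(1))\mathbf{OPT}$, for which*
$$\mathrm{val}(s^{ad})\ge\Bigl(1+\frac{\alpha^2}{2\alpha-1}(\rho-1)-o(1)\Bigr)\mathbf{OPT}.$$

*Proof.* Take the complete bipartite graph with $m$ vertices on each side, where $m$ is even. Let $f=1-1/(2\alpha)$, so that $0<f<1/2$. Advertise the proper coloring with $\lceil fm+m^{2/3}\rceil$ vertices on each side reversed. The number of edges this violates is
$$(2f(1-f)+o(1))\,m^2=\Bigl(\frac{2\alpha-1}{\alpha^2}+o(1)\Bigr)\frac{m^2}{2}.$$

On each side, each color is advertised to at most $m/(2\alpha)-m^{2/3}$ vertices. By Hoeffding's inequality, with probability $1-o(1)$ each of these four groups has at most $m/2$ receptive members. The nonreceptive players can then be colored so that both sides are exactly balanced. Every player is indifferent in this state, so it survives steps 3 and 4. It violates $m^2/2$ edges.

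Now add a disjoint clique on $2t$ vertices and advertise a balanced coloring of it. That coloring violates $t(t-1)$ edges, which is the minimum possible. Choosing $t$ with $t^2\sim(2\alpha-1)m^2/(2\alpha^2(\rho-1))$ gives both stated ratios. ∎

## 4. A lower bound for every advertisement.

It helps to see first why simple examples fail. Start from an optimum and flip each member of a fixed set with probability $t$. The expected cost is quadratic in $t$ and is minimized over $[0,1]$ at $t=0$, so it is nondecreasing up to $t=1/2$. A random minority of a homogeneous group therefore cannot get over a barrier.

We use a random matrix to create an effective term of degree $3/2$ in the cost. This produces a second valley near the optimum, containing so many states that some of them flip only nonreceptive players. If the advertisement is close to an optimum, step 3 can end in this valley. If it is not, the receptive players themselves keep the state away from the optimum. In both cases, gadgets that we call *traps* turn the displacement into a permanent loss during step 4.

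### 4.1. The construction.

*Parameters.* For an integer $\kappa$, let $a=\lceil\kappa^2/\beta\rceil$ and $b=\lfloor e^{2\kappa^2}\rfloor$. Let $p_\kappa$ be the probability that a standard Gaussian exceeds $2\kappa-1$. The Gaussian tail estimate shows that $bp_\kappa$ grows like $e^{2\kappa}/\kappa$. We can therefore fix a multiple $\kappa$ of 1000 such that
$$\kappa\ge8000/\sqrt\beta\qquad\text{and}\qquad\beta b\,p_\kappa\ge\kappa^2. \tag{4.1}$$

We then choose, in this order, a sufficiently small constant $\eta\in(0,1/4]$, a sufficiently small constant $\theta\in(0,1/20]$, and a large prime $q$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\kappa$. Constants in $\Omega(\cdot)$ may also depend on $\eta$ and $\theta$. Put
$$k=\kappa^2q^2,\qquad\lambda=k/q,\qquad\mu=\lambda/1000,\qquad m=(a+b)q^2,\qquad r=\lfloor\theta q\rfloor,\qquad \ell=2m/q.$$
The relevant unit of cost will be $\lambda k=\kappa^4q^3$.

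We build a cut game together with a reference state $c$, which will turn out to be optimal. Thus $K_{uv}=-c_uc_v$ on every edge. There are three main vertex sets $X$, $Y$, and $Z$, containing respectively $aq^2$, $bq^2$, and $m$ vertices of each reference color. Let $W=X\cup Y$. For a set $S$ and a state $s$, write
$$c(S)=\sum_{v\in S}c_v,\qquad s(S)=\sum_{v\in S}s_v,\qquad M(S)=\sum_{v\in S}c_vs_v.$$
So $M(S)$ is $|S|$ minus twice the number of flipped vertices in $S$.

The edges between $X$ and $Y$ come from a matrix $B\in\{+1,-1\}^{X\times Y}$. Let $B(S,T)$ be the sum of its entries over $S\times T$. Fix a set $X_0\subseteq X$ with $\lfloor k/(2\beta)\rfloor$ vertices of each reference color, and let $S_0=X_0\setminus R$. Call $v\in Y$ *eager* if $v\notin R$ and $B(S_0,\{v\})\ge(2\kappa-1)\sqrt k$.

**Lemma 5.** *There is a matrix $B$ with the following properties.*

(a) *For all $S\subseteq X$ and $T\subseteq Y$, of sizes $\sigma$ and $\tau$,*
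$$|B(S,T)|\le2\kappa\tau\sqrt\sigma+2\sqrt{\sigma\tau|X|}.$$

(b) *With probability $1-o(1)$ over $R$, we have $\bigl||S_0|-k\bigr|\le k^{2/3}$, and $Y$ contains at least $k/2$ eager vertices of each reference color.*

*Proof.* Choose the entries independently and uniformly. Let $\Lambda=2\kappa^2\tau+2|X|$. The bound in (a) is at least $\sqrt{2\sigma\tau\Lambda}$, so by Hoeffding's inequality a given pair $S,T$ violates it with probability at most $2e^{-\Lambda}$. Summing over all pairs gives
$$2\cdot2^{|X|}e^{-2|X|}\bigl(1+e^{-2\kappa^2}\bigr)^{|Y|}\le2(2/e)^{|X|}=o(1),$$
where we used $|Y|e^{-2\kappa^2}\le2q^2\le|X|$.

For (b), let both $B$ and $R$ be random. The bound on $|S_0|$ holds with probability $1-o(1)$. Given any such $S_0$, the vertices of $Y$ are eager independently. By the central limit theorem, each is eager with probability $\beta p_\kappa+o(1)$. By (4.1), each reference color has at least $(1-o(1))k$ eager vertices in expectation, and hence at least $k/2$ with probability $1-o(1)$. Markov's inequality now shows that all but an $o(1)$ fraction of the matrices satisfy (b). ∎

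Fix such a matrix. The graph has five kinds of edges.

*Edges inside $X$ and inside $Y$.* Label the vertices of each reference color in $X$ by elements of $\mathbb F_q^2$, using every label $a$ times. Join all pairs of vertices in $X$, except pairs of opposite reference colors whose labels $(x_1,x_2)$ and $(x_1',x_2')$ satisfy $x_2+x_2'=x_1x_1'$. Do the same in $Y$, with $b$ in place of $a$.

*Edges between $X$ and $Y$.* Join $u\in X$ to $v\in Y$ exactly when $B_{uv}=-c_uc_v$. Whether or not the edge is present,
$$K_{uv}=(B_{uv}-c_uc_v)/2. \tag{4.2}$$

*Edges inside $Z$.* Join all pairs of opposite reference colors.

*Edges between $W$ and $Z$.* These are chosen to make
$$L_v=\mu\quad(v\in X),\qquad L_v=\lambda+\mu\quad(v\in Y). \tag{4.3}$$
The edges defined so far contribute $1-aq+B(\{v\},Y)/2$ to $L_v$ if $v\in X$, and $1-bq+B(X,\{v\})/2$ if $v\in Y$. Let $e_v$ be the integer still needed to reach (4.3). Then $|e_v|\le\max(a,b)q^2+O(q)\le m$. Join $v$ to $|e_v|$ vertices of $Z$ of reference color $-c_v\,\mathrm{sign}(e_v)$. Within each color class of $Z$, assign these endpoints in cyclic order, continuing from one $v$ to the next.

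Applying Lemma 5(a) to the rows with positive sums, to the rows with negative sums, and likewise to the columns, gives $\sum_v|e_v|=O(q^3)$. So each vertex of $Z$ has at most $Cq$ neighbors in $W$, for a constant $C=C(\alpha,\kappa)$.

*Traps.* Partition $W$ into blocks $W_1,\dots,W_\ell$ and $Z$ into blocks $Z_1,\dots,Z_\ell$, all of size $q$, so that the vertices of $W_j\cup Z_j$ share a reference color $\gamma_j$. Note that $\sum_j\gamma_j=0$.

For each $j$, add a set $A_j$ of new vertices, with $r$ of each reference color. Inside $A_j$, place the complete bipartite graph between the two colors and delete a perfect matching. The ends of a deleted edge are called *twins*. Join every vertex of $A_j$ to all of $O_j=W_j\cup(Z\setminus Z_j)$. Since $c(A_j)=0$, this preserves (4.3). The rest of the graph affects the choices of the players in $A_j$ only through
$$h_j:=s(O_j)=s(Z)+\gamma_j\bigl(M(W_j)-M(Z_j)\bigr), \tag{4.4}$$
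which is zero in the reference state.

This completes the construction. There are $2r\ell\le4\theta m$ trap vertices, so $n\le5m$. Every degree is at least $q^2$. The number of neighbors that a vertex of $Z$ has outside $Z$ is at most
$$Cq+2r\ell\le m/4. \tag{4.5}$$

### 4.2. The cost near the optimum.

We first compute the quadratic form of $K$ on $X$ and on $Y$. Let $D$ be the $q^2\times q^2$ zero–one matrix of the relation $x_2+x_2'=x_1x_1'$. It is symmetric and has $q$ ones in each row. Two distinct rows have one common 1 if their first coordinates differ, and none otherwise. Hence $DD^{\mathsf T}$ equals $qI+\mathbf 1\mathbf 1^{\mathsf T}$ minus a block-diagonal matrix with all-ones blocks. That last matrix is positive semidefinite, so $D-\mathbf 1\mathbf 1^{\mathsf T}/q$ has operator norm at most $\sqrt q$. Repeating each label $a$ or $b$ times multiplies this norm by $a$ or $b$.

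Let $y$ be a real vector supported on $X$, or one supported on $Y$. Let $y_+$ and $y_-$ be its restrictions to the two reference colors, and let $\tilde D$ be $D$ with repeated labels. Then
$$\begin{aligned}-y^{\mathsf T}Ky&=(c\cdot y)^2-\|y\|^2+2y_+^{\mathsf T}\tilde Dy_-\\&=\Bigl(1-\frac1{2q}\Bigr)(c\cdot y)^2+\frac{(\mathbf 1\cdot y)^2}{2q}\pm O(\sqrt q)\,\|y\|^2.\end{aligned} \tag{4.6}$$
For $S\subseteq X$ and $T\subseteq Y$ of sizes $\sigma$ and $\tau$, equations (2.1), (4.2), (4.3), and (4.6) give
$$g(S\cup T)=\mu(\sigma+\tau)+\lambda\tau+\frac{\sigma^2+\tau^2}{2q}-B(S,T)+\Psi\pm O(\sqrt q)(\sigma+\tau), \tag{4.7}$$
where
$$\Psi=\Bigl(1-\frac1{2q}\Bigr)\bigl(c(S)^2+c(T)^2\bigr)+c(S)c(T)\ge0.$$

The next lemma exhibits a barrier at $\sigma=k/4$. The second valley lies beyond it, near $\sigma=\tau=k$.

**Lemma 6.** *For all $S\subseteq X$ and $T\subseteq Y$, of sizes $\sigma$ and $\tau$,*
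$$g(S\cup T)\ge\frac\mu2(\sigma+\tau)+\frac{(\sigma-\tau)^2+2\tau(\sqrt\sigma-\sqrt k)^2}{2q}.$$
*In particular, if $\sigma=k/4$ then $g(S\cup T)\ge\lambda k/32$.*

*Proof.* By (4.1), $\sqrt{|X|}\le2\kappa q/\sqrt\beta\le\mu/4$. Lemma 5(a) therefore gives $B(S,T)\le2\kappa\tau\sqrt\sigma+\mu(\sigma+\tau)/4$. For large $q$, the error term in (4.7) is also at most $\mu(\sigma+\tau)/4$. The first claim now follows from the identity
$$2q\bigl(\lambda\tau-2\kappa\tau\sqrt\sigma\bigr)+\sigma^2+\tau^2=(\sigma-\tau)^2+2\tau(\sqrt\sigma-\sqrt k)^2.$$
At $\sigma=k/4$ the right-hand side equals $\tau^2+k^2/16$, which gives the second claim. ∎

We next extend this estimate to the whole graph. By reversing all colors if necessary, we may assume that a given state flips at most $m$ vertices of $Z$.

**Lemma 7.** *Suppose that $s$ flips $z\le m$ vertices of $Z$ and violates $I(s)$ edges inside traps. Then*
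$$\Phi(s)-\Phi(c)\ge mz/4+I(s).$$
*In particular, $c$ is optimal.*

*Proof.* Let $F$ be the flipped set and let $w=|F\cap W|$. Write $z=z_++z_-$ according to reference color. We bound the contribution of each kind of edge to $\Phi(s)-\Phi(c)$.

The edges inside $Z$ contribute $mz-2z_+z_-\ge mz/2$. The edges inside traps contribute $I(s)$.

The edges between $A_j$ and $O_j$ contribute $s(A_j)h_j/2\ge-r|h_j|$. Since $|h_j|\le2|F\cap W_j|+2z$, the sum over all $j$ is at least $-2rw-2r\ell z$.

Finally, consider the edges inside $W$ and those between $W$ and $Z$. If $Z$ were unflipped, they would contribute $g(F\cap W)$, because edges to an unflipped trap contribute zero in total. By Lemma 6 this is at least $\mu w/2$. The flips in $Z$ change the contribution by at most $Cqz$.

The total is at least $(\mu/2-2r)w+(m/2-Cq-2r\ell)z+I(s)$. We conclude using $\mu\ge4r$ and (4.5). ∎

### 4.3. The dynamics.

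Call a state *remote* if it differs from each of $c$ and $-c$ on at least $\eta k/2$ vertices of $W\cup Z$. We first show that step 4 can end badly from any remote state.

**Lemma 8.** *From every remote state, some sequence of best-response moves ends in an equilibrium $s$ with $\Phi(s)-\Phi(c)=\Omega(q^3)$.*

*Proof.* We begin by proving the conclusion for any starting state that satisfies
$$|M(W)-M(Z)|\ge\eta k/3. \tag{4.8}$$

In such a state, $\Omega(q)$ traps have $|h_j|\ge r$. Indeed, if $|s(Z)|>3q$, then all of them do, by (4.4). Otherwise every $|h_j|$ is at most $5q$, while
$$\sum_j|h_j|\ge\Bigl|\sum_j\gamma_jh_j\Bigr|=|M(W)-M(Z)|\ge\eta k/3.$$
The traps with $|h_j|<r$ contribute at most $r\ell\le2\theta m$ to this sum, which is at most $\eta k/6$ for small $\theta$. So there are at least $\eta k/(30q)=\Omega(q)$ other traps.

A trap vertex has only $r-1$ neighbors inside its trap. If $|h_j|\ge r$, its unique best response is therefore $-\mathrm{sign}(h_j)$, however the trap is colored. Let all vertices of these traps take that color. These moves change no $h_j$.

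Call a trap *sprung* if each of its vertices has the same color as its twin. We now have $\Omega(q)$ sprung traps. In a sprung trap, twins see the same number of neighbors of each color, so one has a best-response move exactly when the other does. Twins are not adjacent, so the second still has this move after the first has made it.

Continue with arbitrary best-response moves, except that each move in a sprung trap is followed at once by the move of the twin. The process ends in an equilibrium in which these traps are still sprung. A sprung trap with $i$ twin pairs colored $+1$ contains
$$i(i-1)+(r-i)(r-i-1)\ge r^2/2-r$$
violated edges. By Lemma 7, the final state has $\Phi(s)-\Phi(c)=\Omega(q^3)$.

Now consider an arbitrary remote state. Call $Z$ *aligned* if $|M(Z)|=2m$, and *settled* if none of its vertices has a best-response move. Suppose that $Z$ is settled and that one of its two classes has $|M|>m/4$. By (4.5), every vertex $v$ of the other class has $c_vs_v$ equal to the sign of that sum. By (4.5) again, the same then holds in the first class. Thus a settled $Z$ is either aligned or satisfies $|M(Z)|\le m/2$. In the latter case it differs from each of $c$ and $-c$ on at least $3m/4$ vertices.

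Run best-response dynamics, moving a vertex of $Z$ whenever possible. If $Z$ is never aligned, then Lemma 7 shows that the final equilibrium has $\Phi(s)-\Phi(c)\ge3m^2/16$, and we are done.

Otherwise, let $t_1\ge0$ be the first time at which $Z$ is aligned. By symmetry, assume that $M(Z)=2m$ at that time. Let $t_0\le t_1$ be the earliest time such that all moves between $t_0$ and $t_1$ are made in $Z$. Let $w$ and $z$ be the numbers of flipped vertices in $W$ and $Z$ at time $t_0$.

We claim that $w+z\ge\eta k/2$. If $t_0=0$, this holds because the state is remote. If $t_0>0$, the preceding move was made outside $Z$. At that moment $Z$ was settled and not aligned, so $z\ge3m/4\ge\eta k/2$.

The quantity $M(W)-M(Z)$ equals $2(z-w)$ at time $t_0$ and $-2w$ at time $t_1$. Since $w+z\le|z-w|+2w$, condition (4.8) holds at one of these two times. Stop the run there and apply the first part of the proof. ∎

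It remains to show that the planner cannot prevent step 3 from ending in a remote state.

**Lemma 9.** *For every advertisement there is an initial state with the following property. With probability $1-o(1)$ over $R$, uniformly in the advertisement, some sequence of best-response moves by nonreceptive players completes step 3 in a remote state.*

*Proof.* Suppose first that $s^{ad}$ differs from each of $c$ and $-c$ on at least $\eta k$ vertices of $W\cup Z$. Since $\alpha>1/2$, with probability $1-o(1)$ at least half of each of these two sets is receptive. Then every state in step 3 is remote.

By symmetry, we may now assume that the flipped set $P$ of $s^{ad}$ contains fewer than $\eta k$ vertices of $W\cup Z$.

*The initial state.* Choose $X_1\subseteq X\setminus X_0$, all of one reference color, such that
$$|X_1|\le\eta k/\beta\qquad\text{and}\qquad|\beta\,c(X_1)+\alpha\,c(P\cap X)|\le1.$$
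This is possible because $X\setminus X_0$ has at least $k/(2\beta)$ vertices of each color. Let $s^{ini}$ be the state with flipped set $X_0\cup X_1$. After step 2, the flipped part of $X$ is
$$S=\bigl((X_0\cup X_1)\setminus R\bigr)\cup(P\cap X\cap R).$$
This set contains $S_0$, and $|S\setminus S_0|\le2\eta k/\beta$. The random variable $c(S)$ has mean in $[-1,1]$ and variance at most $|X|$. So with probability $1-o(1)$, we have $c(S)^2\le q^{5/2}$ and the event of Lemma 5(b) holds. Fix such an $R$.

*Controlling $Z$ and the traps.* After step 2, the flipped vertices of $Z$ are all receptive. Each class of $Z$ has $M\ge m-2\eta k>m/4$. By (4.5), no vertex of $Z$ can move during step 3.

Call trap $j$ *pinned* if $|s(Z\setminus Z_j)|\ge2q$. A trap vertex has $q+r-1<2q$ neighbors outside $Z$. In a pinned trap, it therefore has the same unique best response throughout step 3. Let the nonreceptive vertices of the pinned traps take these responses first. They never move again.

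Call the resulting state $s^0$. Let $\mathcal C$ be the set of states that agree with $s^0$ on $R$, on $Z$, and on the pinned traps. The rest of step 3 takes place in $\mathcal C$.

For a state $s$ with flipped set $F$, write $g_W(s)=g(F\cap W)$. We claim that
$$\text{the values of }\Phi-g_W\text{ on }\mathcal C\text{ lie in an interval of length }\lambda k/100. \tag{4.9}$$
Only two kinds of edges make this difference vary. The edges from $W$ to flipped vertices of $Z$ account for a range of at most $2Cq\eta k$. The others are the edges that meet a trap. For trap $j$, the internal edges account for at most $r^2$, and the edges to $W_j$ for at most $2qr$. The edges to $Z$ contribute a constant plus $s(A_j)\,s(Z\setminus Z_j)/2$. This is constant if the trap is pinned, and has range at most $4qr$ otherwise. The total range is thus at most
$$2Cq\eta k+7qr\ell\le2Cq\eta k+14\theta qm,$$
which is at most $\lambda k/100$ for small $\eta$ and $\theta$. This proves (4.9).

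*A state in the second valley.* Obtain $s^*\in\mathcal C$ from $s^0$ by flipping eager vertices until the flipped part $T$ of $Y$ has exactly $k/2$ vertices of each reference color. We use $s^*$ only for comparison, so these flips need not be best responses.

Let $T_0$ be the eager part of $T$, so that $|T\setminus T_0|\le\eta k$. By the definition of eager vertices and Lemma 5(a),
$$\begin{aligned}B(S,T)&=B(S_0,T_0)+B(S_0,T\setminus T_0)+B(S\setminus S_0,T)\\&\ge(1-\eta)k\,(2\kappa-1)\sqrt k-O(\sqrt\eta)\,q^3\\&\ge\bigl(2-1/\kappa-O(\sqrt\eta)\bigr)\lambda k.\end{aligned}$$
In (4.7) we have $\tau=k$, $\sigma\le(1+O(\eta)+o(1))k$, and $\Psi\le c(S)^2\le q^{5/2}$. Hence, for small $\eta$,
$$g_W(s^*)\le\Bigl(\frac2{1000}+\frac1\kappa+O(\sqrt\eta)+o(1)\Bigr)\lambda k\le\frac{\lambda k}{100}. \tag{4.10}$$

*Descending into the valley.* Starting from $s^0$, let only the nonreceptive vertices of $Y$ make best-response moves, until none has one. Call the resulting state $s'$.

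Let $\Delta$ be the indicator vector of the flipped set of $s^*$ minus that of $s'$. It is supported on $Y\setminus R$. Because $K$ has zero diagonal, (2.1) gives
$$\Phi(s^*)-\Phi(s')=\sum_{v:\,\Delta_v\ne0}\bigl[\text{change in }\Phi\text{ when }v\text{ alone switches in }s'\bigr]-\Delta^{\mathsf T}K\Delta.$$
Every term of the sum is nonnegative. By (4.6), $-\Delta^{\mathsf T}K\Delta\ge-O(\sqrt q)|Y|$. Thus $\Phi(s')\le\Phi(s^*)+O(q^{5/2})$.

Now let all nonreceptive players make best-response moves until step 3 is complete. Every state $s$ along the way has $\Phi(s)\le\Phi(s')$. By (4.9) and (4.10),
$$g_W(s)\le\lambda k/50+O(q^{5/2})<\lambda k/32.$$
By Lemma 6, the number of flipped vertices in $X$ never equals the integer $k/4$. It starts at $|S|>k/4$ and changes by at most one per move, so it ends above $k/4\ge\eta k/2$. At least $2m-\eta k$ vertices of $Z$ remain unflipped. The final state is therefore remote. ∎

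Our main result follows.

**Theorem 10.** *For every $\alpha\in(1/2,1)$ there are constants $C_\alpha,\zeta_\alpha>0$ such that, for every sufficiently large $d$, there is a cut game with $n\le C_\alpha d$ players and minimum degree at least $d$ that has the following property. For every advertisement there is an initial state from which, with probability $1-o(1)$ over $R$, steps 3 and 4 can be carried out by best-response moves and end in an equilibrium of cost at least $\mathbf{OPT}+\zeta_\alpha n^{3/2}$. In particular, every advertisement has*
$$\mathrm{val}(s^{ad})\ge\bigl(1+\Omega(1/\sqrt d)\bigr)\mathbf{OPT}.$$

*Proof.* Use the construction with a prime $q\in[\sqrt d,2\sqrt d]$. Then the minimum degree is at least $d$, and $n=\Theta(q^2)=\Theta(d)$. By Lemma 7, $\mathbf{OPT}=\mathtt{cost}(c)$. Lemma 9 followed by Lemma 8 gives a final cost of $\mathbf{OPT}+\Omega(q^3)$ with probability $1-o(1)$. The last statement holds because $\mathbf{OPT}\le n^2$ and no outcome costs less than $\mathbf{OPT}$. ∎

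Together with (3.2) for $\delta=0$, this determines the order of the loss under the best advertisement.

**Corollary 11.** *Fix $\alpha\in(1/2,1)$. Over all party affiliation games with minimum degree at least $d$ and at most $e^{(2\alpha-1)^2d/32}$ players, the largest value of $\min_{s^{ad}}\mathrm{val}(s^{ad})/\mathbf{OPT}$ is $1+\Theta(1/\sqrt d)$ as $d\to\infty$. The same holds over cut games alone.*

*Remark.* The expected excess over $\mathbf{OPT}$ is additive over connected components. Disjoint copies of the construction therefore give games with arbitrarily many players, all of degree $\Theta(d)$, in which every advertisement has $\mathrm{val}(s^{ad})\ge\mathbf{OPT}+\Omega(n\sqrt d)$. So for fixed $\alpha$ and large $d$, the term $\sum_v\sqrt{d_v}$ in (3.1) has the right order on sparse graphs as well.

## 5. Discussion and conclusions.

On graphs of large degree, reaching a fixed majority of the players is enough to approach the price of stability of a party affiliation game. It is not enough to attain it. In the worst case a loss of order $\sqrt d$ per player remains, and no choice of advertisement reduces that order. This separates cut games from consensus games, where the same campaign reaches the exact optimum with high probability [3].

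Two questions remain. First, our bounds on the $1/\sqrt d$ term match only up to a factor depending on $\alpha$, and the constant in the lower bound is very small. It would be interesting to find the correct dependence as $\alpha$ tends to $1/2$ or to 1, and to learn whether advertising a suboptimal state helps near the threshold. Second, the lower bound uses the worst-case order of moves that the model allows. We do not know whether a loss of the same order persists when players move in a uniformly random order, as they do in the learning models of [3].

## Appendix A. The sampling lemma.

*Proof of Lemma 1.* Restrict $K$ and $L$ to the index set $U$, and let $K_v$ denote column $v$ of $K$. For a nonnegative vector $\omega$ and any real vector $L'$, define
$$V(\omega,L')=\max\bigl\{y^{\mathsf T}Ky-L'\cdot y\;:\;y_u\in\{0,\omega_u\}\text{ for all }u\in U\bigr\}.$$
Let $\omega_u=1/\beta$ if $u\notin R$, and let $\omega_u=0$ otherwise. Then $\Gamma_U=\beta^2V(\omega,L)$. The variables $\xi_u=\omega_u-1$ are independent, with mean 0 and variance $\alpha/\beta$.

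We move the randomness from $\omega$ into the linear term, one coordinate at a time. Fix a vertex $v$, a vector $L'$, and any nonnegative values of $\omega_u$ for $u\ne v$. Let $\omega'$ be $\omega$ with coordinate $v$ replaced by 1. We claim that
$$\mathbf E_{\xi_v}V(\omega,L')\le\mathbf E_{\xi_v}V(\omega',L'-2\xi_vK_v). \tag{A.1}$$

Let $y$ range over the feasible vectors with $y_v=0$, and put
$$h(y)=2K_v\cdot y,\qquad\varphi(y)=\max\{0,\,h(y)-L'_v\},\qquad f(y)=y^{\mathsf T}Ky-L'\cdot y+\varphi(y).$$
Since $K_{vv}=0$, optimizing over coordinate $v$ turns (A.1) into
$$\mathbf E\max_y\,[f(y)+\xi_v\varphi(y)]\le\mathbf E\max_y\,[f(y)+\xi_vh(y)].$$
Let $y$ and $y'$ attain the maximum on the left when $\xi_v=\alpha/\beta$ and when $\xi_v=-1$, respectively. The left-hand side equals
$$\beta f(y)+\alpha f(y')+\alpha\bigl(\varphi(y)-\varphi(y')\bigr).$$
If $h(y)\ge h(y')$, then $\varphi(y)-\varphi(y')\le h(y)-h(y')$, and using the same two vectors on the right proves the claim. Otherwise $\varphi(y)\le\varphi(y')$, so the left-hand side is at most $\max f$. The right-hand side is at least $\max f$, because $\mathbf E\,\xi_v=0$. This proves (A.1).

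Apply (A.1) to each $v$ in turn, conditioning on the other variables. When $v$ is treated, the current linear term depends only on variables treated earlier, so the claim applies. We obtain
$$\mathbf E\,V(\omega,L)\le\mathbf E\,V(\mathbf 1,L-2K\xi)\le V(\mathbf 1,L)+\sum_{u\in U}\mathbf E\max\{0,\,2(K\xi)_u\}.$$
Each $(K\xi)_u$ has mean zero and variance at most $d_u\alpha/\beta$. The corresponding summand therefore equals $\mathbf E|(K\xi)_u|$, which is at most $\sqrt{d_u\alpha/\beta}$. Multiplying by $\beta^2$ completes the proof. ∎
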